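\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\mathrm{argmin}\,}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\tx}{\tilde x}
\newcommand{\lam}{\lambda}
\newcommand{\cH}{{\cal H}}
\newcommand{\cF}{{\cal F}}

\begin{document}
\title{The Restart Variant of Average Curvature FISTA:\\ Cycles for Every $\gamma<1$ and Tight $\hat\rho^{-3}$ Complexity for $\gamma=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AC-FISTA method of Liang and Monteiro solves nonconvex smooth composite problems with bounded domain. It estimates the curvature by an average of observed curvatures, truncated from below at a fraction $\gamma\in(0,1]$ of a global bound. Its restart variant was the fastest method in most of their experiments, and they left its convergence rate open. This paper shows that the ${\cal O}(\hat\rho^{-2})$ bound for finding a $\hat\rho$-approximate stationary point does not extend to the restart variant for any choice of parameters. For every $\gamma<1$, the variant cycles on a nonconvex problem in the plane, although an arbitrarily small fraction of its iterations violate the descent condition. With the parameters of the experiments, it cycles on a one-dimensional convex problem from an interval of initial points. For $\gamma=1$ it always terminates, and its worst-case complexity over problems of arbitrary dimension is $\Theta(\hat\rho^{-3})$ as $\hat\rho\to0$.
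\end{abstract}

\section{Introduction}
The subject of this paper is the worst-case behavior of the restart variant of AC-FISTA, an accelerated composite gradient (ACG) method of Liang and Monteiro \cite{LM23}, on the problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\{\phi(z):=f(z)+h(z): z\in\R^n\}.
\end{equation}
Here $h$ is a closed convex function with bounded domain, and $f$ has a Lipschitz gradient but may be nonconvex.

An iteration of AC-FISTA forms an extrapolated point $\tx_k$, computes
\begin{equation}\label{eq:yg}
y^g_{k+1}:=\argmin\Big\{\ell_f(z;\tx_k)+h(z)+\frac{M_k}{2}\|z-\tx_k\|^2: z\in\R^n\Big\},
\end{equation}
where $\ell_f(z;\tx):=f(\tx)+\inner{\nabla f(\tx)}{z-\tx}$, and observes the curvature
\begin{equation}\label{eq:C}
C_k:=\frac{2\,[f(y^g_{k+1})-\ell_f(y^g_{k+1};\tx_k)]}{\|y^g_{k+1}-\tx_k\|^2}.
\end{equation}
The scalar $M_k$ is $1/\alpha$ times the average of $C_0,\ldots,C_{k-1}$, truncated from below at $\gamma M$, where $\alpha,\gamma\in(0,1]$ and $M$ is a global curvature bound. There is no line search. An iteration with $C_k>0.9M_k$ is called bad and is completed by a different update formula. The main result of \cite{LM23} is an ${\cal O}(\hat\rho^{-2})$ bound for finding a $\hat\rho$-approximate stationary point under its Condition A, which asks that eventually at most one third of the iterations be bad.

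On most test instances of \cite{LM23}, the fastest method is a variant that discards the step and resets the momentum whenever a good iteration fails to decrease $\phi$. Section 5 of \cite{LM23} poses the analysis of this variant as an open problem. We prove the following.
\begin{itemize}
\item[i)] For every $\alpha\in(0,1]$ and $\gamma<1$, the restart variant cycles on a problem in $\R^2$. The run satisfies Condition A, and the nonconvexity of $f$ can be arbitrarily weak (Theorem \ref{thm:cycle}).
\item[ii)] For every $(\alpha,\gamma)$ and small $\hat\rho$, it needs $\Omega(\hat\rho^{-3})$ iterations on a problem of large dimension on which no iteration is bad (Theorem \ref{thm:lower}). For $\gamma=1$ there is a matching upper bound (Theorem \ref{thm:upper}).
\item[iii)] For $\gamma\le\alpha/32$, which includes the implementation in \cite{LM23}, it cycles on a convex problem in $\R$ from an interval of initial points (Theorem \ref{thm:convex}).
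\end{itemize}
These results have a common source. After $j$ iterations without a restart, the extrapolation has length ${\cal O}(1/j)$, because the auxiliary sequence stays in a bounded set. It can therefore cancel the descent of the gradient step only during the first ${\cal O}(1/\hat\rho)$ iterations. Without restarts this happens once. With restarts it can happen $\Omega(\hat\rho^{-2})$ times. If $\gamma<1$, one bad iteration can also undo all the progress made since the last restart.

{\bf Other related works.}
The function value restart test is due to O'Donoghue and Cand\`es \cite{OC15}. Heuristic restart tests for convex problems are studied in \cite{GB14,MPV23}. Hinder and Lubin \cite{HL20} give a convex example on which such a test slows down the method, and Bao et al.\ \cite{BCLS26} give one on which the gradient test never fires.

For nonconvex problems, the ${\cal O}(\hat\rho^{-2})$ bound for an ACG method on a bounded domain goes back to Ghadimi and Lan \cite{GL16}. The order $\hat\rho^{-2}$ is optimal for smooth nonconvex minimization \cite{CDHS20}. The closest result on restarts is that of Zhou et al.\ \cite{ZWJLT20}, who prove an ${\cal O}(\hat\rho^{-2})$ bound under any restart schedule. Their auxiliary sequence uses stepsizes of order $1/M$, whereas in FISTA these stepsizes grow linearly. Theorem \ref{thm:lower} shows that their bound does not carry over to FISTA's stepsizes. The restarted methods of \cite{LL23,MT22} assume a Lipschitz Hessian and use other tests. We know of no earlier lower bound above $\hat\rho^{-2}$ for function value restart on a bounded domain.

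Two of our instances are built by prescribing the iterates and then interpolating a function. This technique is used in \cite{CGT10,DS20,THG17}, and we rely on the extension theorem of \cite{ALM18}. Cycles are used to disprove convergence of the heavy-ball method in \cite{GTD23,LRP16}.

{\bf Basic definitions and notation.}
The Euclidean inner product and norm are $\inner{\cdot}{\cdot}$ and $\|\cdot\|$. For a compact convex set $X$, we write $D_X$ for its diameter, $P_X$ for the projection onto it, and $I_X$ for its indicator function. We set $t_+:=\max\{t,0\}$.

{\bf Organization of the paper.}
Section \ref{sec:main} states the method and the results. Section \ref{sec:lower} proves Theorems \ref{thm:cycle} and \ref{thm:lower} by a single construction. Section \ref{sec:upper} proves the upper bound, and Section \ref{sec:convex} treats the convex example. Section \ref{sec:end} contains concluding remarks.

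\section{Restart AC-FISTA and the main results}\label{sec:main}

The first subsection describes the method and its worst-case complexity. The second concerns the parameters used in practice, and the third compares the results with those of \cite{LM23}.

\subsection{Restart AC-FISTA and its worst-case behavior}

We assume that:
\begin{itemize}
\item[(A1)] $h$ is proper, convex and lower semicontinuous;
\item[(A2)] $f$ is differentiable with Lipschitz gradient on a compact convex set $\Omega\supset\cH:=\dom h$.
\end{itemize}
These are the assumptions of \cite{LM23}, except that we also admit convex $f$. Let $\bar L$ be the Lipschitz constant of $\nabla f$ on $\Omega$, and let $\bar m,\bar M\in[0,\bar L]$ be the smallest nonnegative scalars such that
\[
-\frac{\bar m}{2}\|z-z'\|^2\le f(z)-\ell_f(z;z')\le\frac{\bar M}{2}\|z-z'\|^2\qquad\forall z,z'\in\Omega .
\]
The following is the restart variant described in Section 4 of \cite{LM23}.

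\noindent\rule[0.5ex]{\columnwidth}{1pt}

Restart AC-FISTA

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] The input is $\alpha,\gamma\in(0,1]$, $M>0$ with $0.9M\ge\bar M$, $\hat\rho>0$ and $y_0\in\cH$. Set $A_0=0$, $x_0=y_0$, $M_0=\gamma M$ and $k=0$.
\item[1.] Compute
\[
a_k=\frac{1+\sqrt{1+4M_kA_k}}{2M_k},\qquad A_{k+1}=A_k+a_k,\qquad \tx_k=\frac{A_ky_k+a_kx_k}{A_{k+1}}.
\]
\item[2.] Compute $y^g_{k+1}$ by \eqref{eq:yg} and $v_{k+1}=M_k(\tx_k-y^g_{k+1})+\nabla f(y^g_{k+1})-\nabla f(\tx_k)$. If $\|v_{k+1}\|\le\hat\rho$, then {\bf stop}. Otherwise compute $C_k$ by \eqref{eq:C}.
\item[3.] (Restart) If $C_k\le0.9M_k$ and $\phi(y^g_{k+1})\ge\phi(y_k)$, set $x_k=y_k$ and $A_k=0$, and go to step 1.

(Good iteration) If $C_k\le0.9M_k$ and $\phi(y^g_{k+1})<\phi(y_k)$, set
\[
y_{k+1}=y^g_{k+1},\qquad x_{k+1}=P_\Omega\Big(\frac{A_{k+1}y^g_{k+1}-A_ky_k}{a_k}\Big).
\]
(Bad iteration) If $C_k>0.9M_k$, set
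\[
x_{k+1}=\argmin_z\Big\{a_k[\ell_f(z;\tx_k)+h(z)]+\frac12\|z-x_k\|^2\Big\},\qquad y_{k+1}=\frac{A_ky_k+a_kx_{k+1}}{A_{k+1}}.
\]
\item[4.] Set $M_{k+1}=\max\big\{\gamma M,\ \sum_{i=0}^kC_i/[\alpha(k+1)]\big\}$ and $k\leftarrow k+1$, and go to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

By the optimality condition of \eqref{eq:yg}, $v_{k+1}\in\nabla f(y^g_{k+1})+\partial h(y^g_{k+1})$. The pair $(y^g_{k+1},v_{k+1})$ at termination is what \cite{LM23} calls a $\hat\rho$-approximate stationary point. Step 1 gives $A_{k+1}=M_ka_k^2$. AC-FISTA without restart is obtained by performing a good iteration whenever $C_k\le0.9M_k$.

We call one execution of steps 1--3 a \emph{pass}. The restarts divide the passes into \emph{stages}, and a pass that causes a restart is the last one of its stage. The passes of a stage are numbered $j=0,1,\ldots$.

The bound of \cite{LM23} involves the set ${\cal B}_k$ of bad iterations among the first $k$, and the ratios
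\[
\theta_k:=\frac{M_k}{k}\sum_{i=0}^{k-1}\frac1{M_i},\qquad
\tau_k:=\frac1{kM_k}\sum_{i=0}^{k-1}L_i,\qquad\text{where}\quad
L_i:=\frac{\|\nabla f(y^g_{i+1})-\nabla f(\tx_i)\|}{\|y^g_{i+1}-\tx_i\|}.
\]
Condition A is that $|{\cal B}_k|\le k/3$ for all large $k$. Our first result shows that control of these three quantities does not make the restart variant terminate.

\begin{theorem}\label{thm:cycle}
Let $\alpha\in(0,1]$, $\gamma\in(0,1)$ and $M,m,\hat\rho,\varepsilon>0$ be given. There exist an instance of \eqref{eq:prob} in $\R^2$, with $h=I_\Omega$ for a disc $\Omega$, $\bar M=\bar L=0.9M$ and $0<\bar m\le m$, and an initial point, for which restart AC-FISTA satisfies:
\begin{itemize}
\item[(a)] $\{y_k\}$ is periodic and $\|v_{k+1}\|=2\hat\rho$ in every pass, so the method never stops;
\item[(b)] $|{\cal B}_k|\le\varepsilon k$, $\theta_k=1$ and $\tau_k\le\varepsilon$ for every $k\ge1$.
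\end{itemize}
\end{theorem}

The next two results determine the effect of restarts when bad iterations cannot occur.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\alpha,\gamma\in(0,1]$ and $M>0$, set $\mu:=\gamma M$, and let $m,D,\Delta,\hat\rho>0$ satisfy
\[
m\le0.9\mu,\qquad \Delta\le mD^2,\qquad \hat\rho\le c_0\,\frac{m}{\mu}\sqrt{m\Delta}.
\]
Then there exist a nonconvex instance of dimension ${\cal O}(m^2\Delta/(\mu\hat\rho^2))$, with $\bar L\le m$ and $h=I_\Omega$ for a ball $\Omega$ of diameter $D$, and an initial point with $\phi(y_0)-\phi_*\le\Delta$, for which restart AC-FISTA performs at least
\[
c_0\,\frac{m^3\Delta D}{\mu\,\hat\rho^3}
\]
iterations. None of them is bad.
\end{theorem}

\begin{theorem}\label{thm:upper}
Set $\mu:=\gamma M$, $\Lambda:=\max\{\mu,\bar L/\alpha\}$ and $\Delta_0:=\phi(y_0)-\phi_*$. Assume that $\bar M\le0.9\mu$, which always holds if $\gamma=1$. Then:
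\begin{itemize}
\item[(a)] the number of passes of restart AC-FISTA is at most
\[
1+\frac{160\Lambda^2\Delta_0}{\mu\hat\rho^2}\Big(1+\frac{26\Lambda^2D_\Omega}{\mu\hat\rho}\Big);
\]
\item[(b)] the number of passes of AC-FISTA without restart is at most
\[
1+\frac{80\Lambda^2}{\mu\hat\rho^2}\Big(\Delta_0+\frac{3\Lambda^2D_\Omega^2}{\mu}\Big).
\]
\end{itemize}
\end{theorem}

Statement (b) has the same order in $\hat\rho$ as the bound of \cite{LM23} and is included for comparison.

\begin{corollary}\label{cor:main}
Fix $\alpha,\gamma\in(0,1]$ and $M,D,\Delta>0$ with $\Delta\le0.9MD^2$. Let ${\cal N}(\hat\rho)$ be the supremum of the number of passes of restart AC-FISTA over all dimensions, instances and initial points with $\bar L\le0.9M$, $D_\Omega\le D$ and $\phi(y_0)-\phi_*\le\Delta$. Then, for all sufficiently small $\hat\rho$,
\[
{\cal N}(\hat\rho)=\infty\quad\text{if }\gamma<1,\qquad\qquad
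{\cal N}(\hat\rho)=\Theta\Big(\frac{M^2\Delta D}{\hat\rho^3}\Big)\quad\text{if }\gamma=1,
\]
where the implied constants depend only on $\alpha$.
\end{corollary}
\begin{proof}
The instance of Theorem \ref{thm:cycle} is obtained from one that does not depend on $\hat\rho$ by the scaling \eqref{eq:scale} below. Its diameter and initial gap therefore tend to zero with $\hat\rho$, which settles the case $\gamma<1$. For $\gamma=1$, use Theorem \ref{thm:lower} with $m=0.9M$, and Theorem \ref{thm:upper}(a) with $\Lambda\le M/\alpha$.
\end{proof}

\subsection{The practical parameters}

The implementation in \cite{LM23} has $(\alpha,\gamma)=(0.5,10^{-6})$ and starts with $M_0=0.01M$ instead of $\gamma M$. The following result covers it, and shows that for small $\gamma$ neither nonconvexity nor a precisely chosen initial point is needed.

\begin{theorem}\label{thm:convex}
Let $\alpha\in(0,1]$, $0<\gamma\le\alpha/32$ and $M,\hat\rho>0$ be given, and let $M_0$ in step 0 be any given positive scalar. There exist a convex function $f:\R\to\R$ with three linear or quadratic pieces and $\bar M=0.9M$, an interval $\Omega$, and a nondegenerate interval of initial points, from each of which restart AC-FISTA with $h=I_\Omega$ satisfies: $\{y_k\}$ is eventually periodic, $|v_{k+1}|=2\hat\rho$ in every pass, and $|{\cal B}_k|\le k/7$ for every $k$.
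\end{theorem}

For $\alpha=0.5$ the cycle has length seven. In units of $2\hat\rho/(\gamma M)$, and rounded to two decimals, it is
\[
-9.10,\ -8.10,\ -7.10,\ -5.82,\ -4.26,\ -2.43,\ -0.34,\ -9.10,\ \ldots
\]
A nonconvex instance with the same runs is obtained by enlarging $\Omega$ and bending $f$ outside the region that they visit.

\subsection{Comparison with the results of \cite{LM23}}

Theorem \ref{thm:cycle} shows that Theorem 2.2(b) of \cite{LM23} becomes false when restarts are added. Theorem \ref{thm:lower} shows that it cannot be recovered by changing the treatment of bad iterations, for example by backtracking in them, because its instance has none. On that same instance, the method without restart stops after ${\cal O}(\hat\rho^{-2})$ passes by Theorem \ref{thm:upper}(b).

In the runs constructed for Theorems \ref{thm:cycle} and \ref{thm:lower}, the constraint and the projection are inactive, $M_k=\gamma M$, and $L_k=C_k$. The AC-ACG method of \cite{LM21} uses $\max\{C_k,L_k\}$ in place of $C_k$ and always updates $x_k$ as in a bad iteration. By Lemma \ref{lem:free} below it generates the same points, so both theorems also hold for its restart variant tested in \cite{LM23}. The run of Theorem \ref{thm:lower} is also a run of Nesterov's method with constant stepsize $1/\mu$ and function value restart, with the rejected step discarded.

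Finally, every restart in our constructions has $C_k=0$ and a strict increase of $\phi$. It is thus irrelevant how ties are broken, and whether the curvature of a rejected pass enters the average.

\section{Proof of Theorems \ref{thm:cycle} and \ref{thm:lower}}\label{sec:lower}

In the construction, each stage travels along one edge of a regular simplex. It first descends a short linear ramp and gains speed. From then on consecutive iterates are far apart, so the values of $f$ at them can be kept nearly constant while the gradients have norm one. The stage ends at the top of the next ramp, where a restart is triggered. If this last step is good, the next ramp must start lower, and we obtain Theorem \ref{thm:lower}. If it is bad, the next ramp may start at the original height, and we obtain Theorem \ref{thm:cycle}.

Lemmas \ref{lem:free} and \ref{lem:leg} describe the motion along an edge. Lemmas \ref{lem:glue} and \ref{lem:data} show that the prescribed values and gradients come from a smooth function. Lemma \ref{lem:run} verifies the run.

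We first normalize. With $\mu=\gamma M$, replace an instance $(f,I_\Omega)$ by the one given by
\begin{equation}\label{eq:scale}
z\mapsto\frac{4\hat\rho^2}{\mu}f\Big(\frac{\mu z}{2\hat\rho}\Big)\qquad\text{and}\qquad\frac{2\hat\rho}{\mu}\,\Omega,
\end{equation}
and multiply the curvature inputs by $\mu$. This multiplies the iterates by $2\hat\rho/\mu$, the residuals $v_k$ by $2\hat\rho$, the function values by $4\hat\rho^2/\mu$, and all curvatures by $\mu$. So in this section and in Section \ref{sec:convex} we may assume that
\[
\gamma M=1,\qquad\hat\rho=1/2 .
\]
The first lemma says that good and bad iterations coincide while the constraint is inactive.

\begin{lemma}\label{lem:free}
Let $h=I_\Omega$, and consider a pass with $M_k=1$ and $\tx_k-\nabla f(\tx_k)\in\Omega$. Then
\[
y^g_{k+1}=\tx_k-\nabla f(\tx_k),\qquad v_{k+1}=\nabla f(y^g_{k+1}).
\]
Assume also that the pass is a good or bad iteration, that $x^+:=y^g_{k+1}+(a_k-1)(y^g_{k+1}-y_k)$ lies in $\Omega$, and that $M_{k+1}=1$. Then $y_{k+1}=y^g_{k+1}$, $x_{k+1}=x^+$, and the next pass has
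\[
\tx_{k+1}=y_{k+1}+\frac{a_k-1}{a_{k+1}}(y_{k+1}-y_k).
\]
\end{lemma}
\begin{proof}
The first claim is immediate from \eqref{eq:yg}. Since $A_{k+1}=a_k^2$, we have $\tx_k=y_k+(x_k-y_k)/a_k$, and hence $x^+=x_k-a_k\nabla f(\tx_k)$. Both formulas for $x_{k+1}$ in step 3 therefore give $P_\Omega(x^+)=x^+$. In a bad iteration, $y_{k+1}=y_k+(x^+-y_k)/a_k=y^g_{k+1}$. The last claim follows from $\tx_{k+1}=y_{k+1}+(x_{k+1}-y_{k+1})/a_{k+1}$.
\end{proof}

If $M_k=1$ throughout a stage, then pass $j$ has $a_k=\bar a_j$, where $\bar a_0=1$ and $\bar a_j^2-\bar a_j=\bar a_{j-1}^2$. Thus $\bar a_j-\bar a_{j-1}=\bar a_j/(\bar a_j+\bar a_{j-1})\in[1/2,1]$, and so $(j+2)/2\le\bar a_j\le j+1$. The coefficients $\beta_j:=(\bar a_{j-1}-1)/\bar a_j\in[0,1)$ satisfy
\begin{equation}\label{eq:beta}
1-\beta_j=\frac1{\bar a_j}+\frac1{\bar a_j+\bar a_{j-1}}\le\frac3{j+1}\qquad\forall j\ge1 .
\end{equation}
In particular, they increase with $j$.

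Given a speed limit $W\in[2,\infty]$, define scalar sequences by $s_0=U_0=0$ and
\begin{equation}\label{eq:leg}
d_j:=\begin{cases}1&\text{if }U_j\le W,\\-1&\text{if }U_j>W,\end{cases}\qquad
s_{j+1}:=s_j+U_j+d_j,\qquad U_{j+1}:=\beta_{j+1}(s_{j+1}-s_j).
\end{equation}
They will be the gradient step, the position and the extrapolation along an edge.

\begin{lemma}\label{lem:leg}
Let $b_j:=\min\{(j-2)/4,\,W-2\}$. For every $j\ge0$:
\begin{itemize}
\item[(a)] $0\le U_j\le\min\{j,W+1\}$ and $1\le s_{j+1}-s_j\le W+1$; in particular, $d_j=1$ if $j\le W$;
\item[(b)] $U_j\ge b_j$ and $s_{j+1}-s_j\ge b_j+1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $0\le U_j\le W+1$, then $1\le U_j+d_j\le W+1$, and $0\le U_{j+1}\le U_j+d_j$. The claim follows by induction.

(b) We have $U_0\ge b_0$. If $U_j\ge b_j$, then $U_j+d_j\ge b_j+1$; for $d_j=-1$ this is because $U_j-1>W-1$. Since $0<b_j+1\le(j+2)/4$, inequality \eqref{eq:beta} gives
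\[
U_{j+1}\ge\beta_{j+1}(b_j+1)\ge b_j+1-\frac34\ge b_{j+1}.\qedhere
\]
\end{proof}

For $0<\lam\le\nu$, let $\cF(\lam,\nu)$ be the set of functions $f:\R^n\to\R$ such that $f+\lam\|\cdot\|^2/2$ is convex with $(\lam+\nu)$-Lipschitz gradient. Such functions have $\bar m\le\lam$ and $\bar M\le\bar L\le\nu$. We use the following result \cite[Proposition 2.1 and Theorem 2.4]{ALM18}, whose version for finite sets is in \cite{THG17}. Given any set $K\subset\R^n$ and $L>0$, maps $F:K\to\R$ and $g:K\to\R^n$ are the value and the gradient on $K$ of a convex function on $\R^n$ with $L$-Lipschitz gradient if and only if
\[
F(z)\ge F(z')+\inner{g(z')}{z-z'}+\frac1{2L}\|g(z)-g(z')\|^2\qquad\forall z,z'\in K .
\]

\begin{lemma}\label{lem:glue}
Let a compact set $K$ be partitioned into finitely many sets, called clusters. Assume that on each cluster $(F,g)$ is the value and gradient of some member of $\cF(\lam,\nu)$, and that $\|g\|\le G$ and $|F|\le B$ on $K$, where $G>0$ and $B\ge13G^2/\lam$. Assume also that any $z,z'$ in different clusters satisfy
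\begin{equation}\label{eq:sep}
\lam r\ge10G,\qquad|F(z)-F(z')|\le\frac{\lam r^2}{8},\qquad\text{where }r:=\|z-z'\| .
\end{equation}
Then there is a compactly supported $f\in\cF(\lam,\nu)$ with $(f,\nabla f)=(F,g)$ on $K$ and $f\ge-6B$.
\end{lemma}
\begin{proof}
Let $r_0:=\sqrt{8B/\lam}$, so that $\lam r_0\ge10G$. Add one more cluster, consisting of all points at distance at least $r_0$ from $K$, and set $(F,g)=(0,0)$ on it. Condition \eqref{eq:sep} still holds. By the cited result applied to $F+\lam\|\cdot\|^2/2$, an extension in $\cF(\lam,\nu)$ exists if and only if every pair satisfies
\[
F(z)-F(z')-\inner{g(z')}{z-z'}+\frac{\lam r^2}2\ge\frac{\|g(z)-g(z')+\lam(z-z')\|^2}{2(\lam+\nu)} .
\]
Within a cluster this holds by the ``only if'' part. For other pairs, we replace $2(\lam+\nu)$ by $4\lam$ and expand the square. It then suffices that
\[
F(z)-F(z')-\frac12\inner{g(z)+g(z')}{z-z'}-\frac{\|g(z)-g(z')\|^2}{4\lam}+\frac{\lam r^2}4\ge0 .
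\]
By \eqref{eq:sep}, the left side is at least $\lam r^2(-\frac18-\frac1{10}-\frac1{100}+\frac14)>0$. The resulting $f$ vanishes on the added cluster. Every other point is within $r_0$ of $K$, and there $f\ge-B-Gr_0-\lam r_0^2/2\ge-B-0.6\lam r_0^2\ge-6B$.
\end{proof}

We now describe the data. Given $\lam\in(0,0.9]$ and $c\in[0,0.95]$, set
\[
G:=\frac1{1-c},\qquad w:=\Big\lceil\frac{100G^2}{\lam}\Big\rceil,\qquad J:=4w+2 .
\]
Let $W\ge J$ and $T\ge8W$ be integers, consider the sequences \eqref{eq:leg}, and set $E:=G+s_T+U_T$. Note that $W\ge400G^2$. Lemma \ref{lem:leg} gives
\begin{equation}\label{eq:facts}
J\le s_J\le J^2-1,\qquad U_j\ge w\ \ \forall j\ge J,\qquad U_T\ge W-2,\qquad\frac{TW}4\le E\le2TW,
\end{equation}
where the lower bound on $E$ follows from $s_T\ge(T-4W)(W-1)$. We use two configurations.
\begin{itemize}
\item \emph{Open:} $c=0$, $W=J$ and $\delta:=s_J+1$. An integer $N\ge1$ satisfies $N\delta\le\lam E^2/64$. The points $q_0,\ldots,q_{N+1}$ are $E/\sqrt2$ times the unit vectors of $\R^{N+2}$, and the edges are $[q_i,q_{i+1}]$ for $0\le i\le N$.
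\item \emph{Closed:} $c>0.9$, $W=J^2$, $\delta:=0$ and $N:=2$. The points $q_0,q_1,q_2$ form an equilateral triangle of side $E$ centered at the origin of $\R^2$. Indices are taken modulo 3, and all three edges $[q_i,q_{i+1}]$ are used.
\end{itemize}
In both cases $|\delta-s_J|\le W$ and $N\delta\le\lam E^2/64$. For each edge, let
\[
u_i:=(q_{i+1}-q_i)/E,\qquad z_i(s):=q_i+(G+s)u_i .
\]
Then $\|u_i\|=1$, $\inner{u_{i-1}}{u_i}=-1/2$, $z_i(-G)=q_i$ and $z_i(s_T+U_T)=q_{i+1}$. There are three kinds of clusters.
\begin{itemize}
\item[1.] Each edge has a \emph{ramp} $\{z_i(s):-G\le s\le s_J\}$, which carries the function
\[
z\mapsto-i\delta-\inner{u_i}{z-z_i(0)}+\frac c2\big(\inner{u_i}{z_i(0)-z}\big)_+^2 .
\]
Its gradient is $-u_i$ for $s\ge0$, and is $-(1+cG)u_i=-Gu_i$ at $q_i$.
\item[2.] For $J\le j<T$, each edge has a \emph{plateau cluster} $\{z_i(s_j+U_j),\,z_i(s_{j+1})\}$. It carries the affine function with gradient $-d_ju_i$ and with value $-i\delta-s_J-j/T$ at $z_i(s_{j+1})$.
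\item[3.] Each vertex $q_i$ that joins two edges has a \emph{trigger} $R_i:=\{p_i,\,p_i+u_i\}$, where
\[
p_i:=z_i(0)+\beta_{T+1}(U_Tu_{i-1}+Gu_i).
\]
It carries the affine function with gradient $-u_i$ and with value $-i\delta+1$ at $p_i+u_i$.
\end{itemize}
Let $(F,g)$ denote the resulting values and gradients.

\begin{lemma}\label{lem:data}
In either configuration, the hypotheses of Lemma \ref{lem:glue} hold with $\nu=\max\{\lam,c\}$ and $B=N\delta+s_J+2G^2$.
\end{lemma}
\begin{proof}
Each of the above functions lies in $\cF(\lam,\nu)$, we have $\|g\|\le G$, and $B\ge J\ge13G^2/\lam$. Let $S_i$ be the union of the ramp and the plateau clusters of edge $i$. Its points are of the form $z_i(s)$ with $-G\le s\le s_T+1$. They therefore lie on the edge, at distance at least $U_T-1\ge W-3$ from $q_{i+1}$. Moreover,
\begin{equation}\label{eq:val}
\big|F(z)+i\delta+\min\{\|z-q_i\|,s_J\}\big|\le2G^2\qquad\forall z\in S_i .
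\end{equation}
Indeed, on the ramp the expression inside the absolute value equals $G+cs^2/2$ for $s\le0$ and lies in $[0,G]$ for $s\ge0$. On the plateau clusters it lies in $[-1,1]$. Since $F+i\delta\in[1,2]$ on $R_i$, all values of $F$ lie in $[-B,2G^2]$.

It remains to prove \eqref{eq:sep}. We have $\lam w\ge100G^2$, so \eqref{eq:sep} holds whenever
\begin{equation}\label{eq:near}
r\ge w/2\qquad\text{and}\qquad|F(z)-F(z')|\le5r .
\end{equation}

\emph{Case 1: $z$ and $z'$ lie in different clusters of the same $S_i$.} Plateau cluster $j$ has $s\ge s_j+U_j-1$, while the ramp and the earlier plateau clusters have $s\le s_j+1$. Hence $r\ge w-2$ by \eqref{eq:facts}. By \eqref{eq:val}, $|F(z)-F(z')|\le r+4G^2\le2r$. Thus \eqref{eq:near} holds.

\emph{Case 2: $z$ and $z'$ lie in two different sets among $S_{i-1}$, $S_i$ and $R_i$.} Consider the rays from $q_i$ with directions $-u_{i-1}$, $u_i$ and $u_{i-1}$, any two of which form an angle of at least $60^\circ$. The first contains $S_{i-1}$ and the second contains $S_i$. The points of $R_i$ are within $2G+1\le W/100$ of the point $q_i+\omega u_{i-1}$ of the third, where $\omega:=\beta_{T+1}U_T\in[W-3,W+1]$ by \eqref{eq:beta} and \eqref{eq:facts}.

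Set $t(z):=\|z-q_i\|$ on $S_{i-1}\cup S_i$ and $t(z):=\omega$ on $R_i$, and let $t:=\max\{t(z),t(z')\}$. One of the two points is not in $S_i$, so $t\ge W-3\ge0.99W$. Consequently,
\[
r\ge\frac{\sqrt3}2\,t-\frac W{100}\ge0.84\,t\ge\frac w2 .
\]
On all three sets we have $|F(z)+i\delta|\le t(z)+W+2G^2$. This is clear on $R_i$, and follows from \eqref{eq:val} on $S_i$. On $S_{i-1}$ it follows from \eqref{eq:val}, the bound $|\delta-s_J|\le W$, and the inclusion $\min\{E-t(z),s_J\}\in[s_J-t(z),s_J]$. Therefore $|F(z)-F(z')|\le2t+2.01W\le4.1t\le5r$, and \eqref{eq:near} holds.

\emph{Case 3: all other pairs.} Each $R_i$ is within $2W$ of $q_i$. So $z$ and $z'$ are within $2W$ of two disjoint faces of a regular simplex of side $E$, each face being a vertex or an edge. Such faces are at least $E/\sqrt2$ apart. Since $E\ge2W^2$, we get $r\ge E/\sqrt2-4W\ge E/2\ge w$. Hence $\lam r\ge100G^2$, and
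\[
|F(z)-F(z')|\le N\delta+s_J+4G^2\le\frac{\lam E^2}{64}+2E\le\frac{\lam r^2}{16}+4r\le\frac{\lam r^2}8 .\qedhere
\]
\end{proof}

The next lemma shows that the method follows the prescribed path.

\begin{lemma}\label{lem:run}
Let $(f,\nabla f)=(F,g)$ on all clusters, let $\Omega$ be a ball of radius at least $3TW$ centered at the origin, and let $h=I_\Omega$ and $y_0=z_0(0)$. In the closed configuration, assume also that $T\ge1/\alpha$. Then $f$ is nonconvex on $\Omega$. Moreover, the following holds for stages $i=0,\ldots,N-1$ in the open configuration, and for all stages $i\ge0$ in the closed one. Stage $i$ starts at $z_i(0)$, all its passes have $M_k=1$ and $\|v_{k+1}\|=1$, and:
\begin{itemize}
\item[(a)] each pass $j<T$ is a good iteration with $C_k=L_k=0$ and leads to $z_i(s_{j+1})$;
\item[(b)] pass $T$ has $C_k=L_k=c$ and leads to $z_{i+1}(0)$; it is good in the open configuration and bad in the closed one;
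\item[(c)] pass $T+1$ causes a restart.
\end{itemize}
\end{lemma}
\begin{proof}
The edges lie within $E/\sqrt2\le1.5TW$ of the origin, and the triggers lie within $2W$ of the vertices. The steps listed in (a) and (b) have length at most $W+1+G$, and $\bar a_j-1\le T$ for $j\le T$. Hence the corresponding points $x^+$ of Lemma \ref{lem:free} lie within $1.5TW$ of the edges. All these points thus belong to $\Omega$. Also, as long as (a)--(c) hold, the first $k$ curvatures sum to at most $ck/(T+1)\le\alpha k$, so $M_k=1$. We may therefore argue by induction over the passes, using Lemma \ref{lem:free}.

In pass $j\le T$ of stage $i$, Lemma \ref{lem:free} and \eqref{eq:leg} give $y_k=z_i(s_j)$ and $\tx_k=z_i(s_j+U_j)$.

(a) Let $j<T$. The gradient at $\tx_k$ is $-d_ju_i$, where for $j<J$ we use $d_j=1$. So $y^g_{k+1}=z_i(s_{j+1})$. The data at these two points come from one affine function, and hence $C_k=L_k=0$ and $\|v_{k+1}\|=1$. The values $F(z_i(s_j))$ decrease strictly for $0\le j\le T$, so the iteration is good.

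(b) In pass $T$ we have $\tx_k=q_{i+1}$, where the gradient is $-Gu_{i+1}$. So $y^g_{k+1}=z_{i+1}(0)$ and $v_{k+1}=-u_{i+1}$. Both points lie on the quadratic part of the next ramp, which gives $C_k=L_k=c$. In the closed configuration $c>0.9$, so the iteration is bad. In the open one, $c=0$ and
\[
F(z_{i+1}(0))=-i\delta-s_J-1<-i\delta-s_J-\frac{T-1}T=F(z_i(s_T)),
\]
so it is good.

(c) The step in (b) equals $U_Tu_i+Gu_{i+1}$. Hence pass $T+1$ has $\tx_k=p_{i+1}$, $y^g_{k+1}=p_{i+1}+u_{i+1}$, $C_k=0$, $\|v_{k+1}\|=1$ and $\phi(y^g_{k+1})=\phi(y_k)+1$. The method restarts at $z_{i+1}(0)$.

Finally, $f$ is nonconvex because $d_J=1$ gives
\[
f(z_0(s_J))-\ell_f\big(z_0(s_J);z_0(s_J+U_J)\big)=J/T-1-U_J<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
In normalized units, let $\kappa:=0.9M=0.9/\gamma>0.9$. Use the closed configuration with $\lam=\min\{m,0.9\}$, $c=\min\{0.95,\kappa\}$ and $T\ge\max\{8W,1/\alpha,1/\varepsilon\}$. Lemmas \ref{lem:glue} and \ref{lem:data} give an interpolant $f_0\in\cF(\lam,c)$ that vanishes for $\|z\|\ge R$, for some $R\ge3TW$. Let
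\[
f(z):=f_0(z)+\frac\kappa2(\|z\|-R)_+^2,\qquad\Omega:=\{z:\|z\|\le R+1\}.
\]
The added term is convex, has $\kappa$-Lipschitz gradient, and vanishes for $\|z\|\le R$. By splitting a segment at the circle $\|z\|=R$, we see that $\bar L\le\kappa$. The radial curvature outside that circle is $\kappa$, so $\bar M=\bar L=\kappa$. Also $\bar m\le\lam\le m$.

By Lemma \ref{lem:run}, $\bar m>0$, the sequence $\{y_k\}$ has period $3(T+1)$, and every pass has $\|v_{k+1}\|=1=2\hat\rho$. This proves (a). Moreover $M_k=1$ for all $k$, and only the last of the $T+1$ iterations of each stage is bad or has $L_k\ne0$. Since $c<1$ and $T\ge1/\varepsilon$, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In normalized units, let $\lam:=m\le0.9$. The hypotheses give
\[
\Delta\ge\frac1{4c_0^2\lam^3},\qquad D\ge\sqrt{\frac\Delta\lam}\ge\frac1{2c_0\lam^2}.
\]
Use the open configuration, in which $G=1$ and $W=J\le406/\lam$, with
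\[
T:=\Big\lfloor\frac D{6J}\Big\rfloor,\qquad N:=\Big\lfloor\frac{\Delta}{2\cdot10^5J^2}\Big\rfloor .
\]
If $c_0\le10^{-8}$, then $D\ge48J^2$ and $\Delta\ge2\cdot10^5J^2$, so that $T\ge8W$ and $N\ge1$. By \eqref{eq:facts}, $E\ge TJ/4\ge D/48$ and $\delta\le J^2$. Hence
\[
N\delta\le\frac{\Delta}{2\cdot10^5}\le\frac{\lam D^2}{64\cdot48^2}\le\frac{\lam E^2}{64},
\]
as the configuration requires. Let $f\in\cF(\lam,\lam)$ be given by Lemmas \ref{lem:glue} and \ref{lem:data}, and let $\Omega$ be the ball of radius $D/2\ge3TW$ centered at the origin of $\R^{N+2}$. Then $\bar M\le\bar L\le m\le0.9$, so no iteration is bad. For $y_0=z_0(0)$ we have $\phi(y_0)=0$ and $\phi_*\ge-6B\ge-18NJ^2\ge-\Delta$. By Lemma \ref{lem:run}, the number of iterations is at least
\[
NT\ge\frac{\Delta}{4\cdot10^5J^2}\cdot\frac D{12J}\ge\frac{\lam^3\Delta D}{5\cdot10^6\cdot406^3}.
\]
In the original units, $\lam^3\Delta D$ becomes $m^3\Delta D/(8\mu\hat\rho^3)$ and $N={\cal O}(m^2\Delta/(\mu\hat\rho^2))$. The theorem follows for a small enough absolute constant $c_0$.
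\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We return to general $h$ and to the original units. Since $C_k\le\bar M\le0.9\mu$, no iteration is bad, and step 4 gives $\mu\le M_k\le\Lambda$. The proof rests on one estimate, which holds with or without restarts. In the latter case there is only one stage.

\begin{lemma}\label{lem:descent}
Define
\[
\sigma:=\frac{\mu\hat\rho^2}{80\Lambda^2},\qquad e_0:=0,\qquad e_j:=\frac{4\Lambda^2D_\Omega^2}{\mu(j+1)^2}\quad\forall j\ge1 .
\]
If the method does not stop in pass $j$ of a stage, then in that pass
\[
\phi(y_k)-\phi(y^g_{k+1})\ge\frac{M_k}{20}\|y^g_{k+1}-\tx_k\|^2-e_j\ge\sigma-e_j .
\]
\end{lemma}
\begin{proof}
The points $x_k$, $y_k$ and $\tx_k$ lie in $\Omega$. Comparing the objective of \eqref{eq:yg} at $y^g_{k+1}$ and at $y_k$, and using \eqref{eq:C} and the definition of $\bar m$, we obtain
\[
\phi(y^g_{k+1})+\frac{M_k-C_k}2\|y^g_{k+1}-\tx_k\|^2\le\phi(y_k)+\frac{M_k+\bar m}2\|y_k-\tx_k\|^2 .
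\]
Here $M_k-C_k\ge M_k/10$. Moreover $\hat\rho<\|v_{k+1}\|\le2\Lambda\|y^g_{k+1}-\tx_k\|$, which gives the second inequality of the lemma. It remains to bound the last term by $e_j$. For $j=0$ we have $\tx_k=y_k$. In every pass,
\[
\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a_k}{2\sqrt{A_{k+1}}}=\frac1{2\sqrt{M_k}},
\]
so $A_{k+1}\ge(j+1)^2/(4\Lambda)$ in pass $j$. Therefore
\[
\frac{M_k+\bar m}2\|y_k-\tx_k\|^2\le\Lambda\frac{a_k^2}{A_{k+1}^2}D_\Omega^2=\frac{\Lambda D_\Omega^2}{M_kA_{k+1}}\le e_j\qquad\forall j\ge1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Let $Q:=26\Lambda^2D_\Omega/(\mu\hat\rho)$, and consider only the passes in which the method does not stop. Call such a pass productive if $j=0$ or $j+1\ge Q$. In that case $e_j\le\sigma/2$, so by Lemma \ref{lem:descent} the pass is a good iteration that decreases $\phi$ by at least $\sigma/2$. No pass increases $\phi(y_k)$. Hence there are at most $2\Delta_0/\sigma$ productive passes. Each stage begins with a productive pass and contains at most $Q$ unproductive ones. Adding the final pass, the total is at most $1+(2\Delta_0/\sigma)(1+Q)$.

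(b) Summing Lemma \ref{lem:descent} over the first $k$ iterations gives $k\sigma\le\Delta_0+\sum_je_j\le\Delta_0+3\Lambda^2D_\Omega^2/\mu$.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}\label{sec:convex}

We use the normalization of Section \ref{sec:lower}. Let $\kappa:=0.9/\gamma\ge28/\alpha$ and $T:=\max\{6,\lceil3/\alpha\rceil\}\le6/\alpha$, and consider the sequences \eqref{eq:leg} with $W=\infty$. Set
\[
P:=s_T+\frac{U_T}4,\qquad\zeta:=\frac{P+1}{\kappa-1},
\]
and define $f$ by $f(0)=0$ and
\[
f'(z)=\begin{cases}-1&\text{if }z\le0,\\ \kappa z-1&\text{if }0\le z\le\zeta,\\ z+P&\text{if }z\ge\zeta.\end{cases}
\]
The derivative is continuous and nondecreasing, and $\bar M=\kappa=0.9M$ on any interval containing $[0,\zeta]$. A unit gradient step from any $z\ge\zeta$ lands at $-P$.

The sequence $\{U_j\}$ is nondecreasing, by induction from $U_{j+1}=\beta_{j+1}(U_j+1)$ and the monotonicity of $\{\beta_j\}$. Hence $s_T\le T(U_T+1)$. Using $U_T\ge(T-2)/4$ and $T\ge6$, we get
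\[
\frac{2(P+1)}{U_T}\le2T+\frac12+\frac{8(T+1)}{T-2}\le2T+15\le\kappa-1,
\]
that is, $\zeta\le U_T/2$. All points generated below lie in a bounded set, uniformly over the initial points considered. We take $\Omega$ to be an interval containing this set and $[0,\zeta]$, so that Lemma \ref{lem:free} applies.

\begin{lemma}\label{lem:return}
Assume that a pass begins with $x_k=y_k$, $M_k=1$, $\sum_{i<k}C_i\le\alpha k$ and an arbitrary $A_k\ge0$. There is a scalar $\hat s_T>0$, depending only on $A_k$ and equal to $s_T$ if $A_k=0$, with the following property. If $y_k+\hat s_T\in[-U_T/2,0]$, then the method performs $T$ good iterations and one bad iteration, and then restarts at $-P$. All these passes have residual $-1$, and the assumptions of the first sentence hold again after the restart.
\end{lemma}
\begin{proof}
Let $a_k,a_{k+1},\ldots$ be the weights generated from $A_k$ when all curvature estimates equal 1. Define $\hat s_j$ and $\hat U_j$ by \eqref{eq:leg} with $W=\infty$ and with $\hat\beta_j:=(a_{k+j-1}-1)/a_{k+j}$ in place of $\beta_j$. Since $a_k\ge1$, we have $a_{k+j}\ge\bar a_j$. The identity in \eqref{eq:beta} also holds for these weights, and hence $\hat\beta_j\ge\beta_j$ and $\hat U_j\ge U_j$.

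The first $T$ passes take place in $(-\infty,0]$, where $f(z)=-z$. They are good iterations with zero curvature, and they give $y_{k+j}=y_k+\hat s_j$. The next pass has $\tx:=y_{k+T}+\hat U_T\ge U_T/2\ge\zeta$, so its gradient step lands at $-P$. Its curvature is
\[
C_{k+T}=2+\frac{2[P-f(\tx)]}{(\tx+P)^2}.
\]
Since $-1\le f'(z)\le z+P$ for $z\ge0$, we have $-\tx\le f(\tx)\le(\tx+P)^2/2$. As $\tx+P\ge2$, it follows that $1\le C_{k+T}\le3$. The iteration is therefore bad, and $y_{k+T+1}=-P$. Because $3\le\alpha(T+1)$, the average curvature remains at most $\alpha$, and the curvature estimate remains 1.

The following pass extrapolates to $-P-\hat\beta_{T+1}(P+y_{k+T})$. Here $\hat\beta_{T+1}\ge5/8$ by \eqref{eq:beta}, and $P+y_{k+T}\ge s_T-U_T/4\ge3T/4\ge4$ by Lemma \ref{lem:leg}(a). Its gradient step thus ends strictly to the left of $-P$. The observed curvature is zero and $f$ increases, so the method restarts at $-P$. Every one of these gradient steps ends in $(-\infty,0]$, where $f'=-1$.
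\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Let $\hat s_T$ correspond to $A_1=1/M_0$, and take any $y_0$ with
\[
y_0+\frac1{M_0}+\hat s_T\in\Big[-\frac{U_T}2,0\Big].
\]
The first iteration is good, with $C_0=0$ and $v_1=-1$. It gives $x_1=y_1=y_0+1/M_0$, $A_1=1/M_0$ and $M_1=1$. By Lemma \ref{lem:return}, the method later restarts at $-P$. Since $-P+s_T=-U_T/4$, the lemma applies again after every restart. The run is thus eventually periodic with period $T+1\ge7$, and only the last iteration of each stage is bad.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We have determined the worst-case dependence of restart AC-FISTA on the tolerance. For $\gamma<1$ there is no finite bound, and for $\gamma=1$ the exact order is $\hat\rho^{-3}$. These are worst-case statements, and they do not conflict with the good performance reported in \cite{LM23}.

The proofs locate two weaknesses of the restart test. It is not applied to bad iterations, which permits the cycles, and it accepts arbitrarily small decreases, which permits the slow run. Under the hypothesis of Theorem \ref{thm:upper}, the second is removed by a sufficient decrease test similar to the safeguard of \cite{LL15}. Suppose that the method restarts whenever $\phi(y^g_{k+1})>\phi(y_k)-M_k\|y^g_{k+1}-\tx_k\|^2/20$. By Lemma \ref{lem:descent}, the first pass of every stage is then accepted, and every accepted pass decreases $\phi$ by at least $\sigma$. So there are at most $1+2\Delta_0/\sigma={\cal O}(\hat\rho^{-2})$ passes.

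Three questions remain open. First, for fixed $\alpha$, Theorems \ref{thm:lower} and \ref{thm:upper} match when $m/\mu$ is bounded away from zero, but we have not found the sharp dependence on this ratio. Second, the dimension in Theorem \ref{thm:lower} grows as $\hat\rho\to0$, and we have not determined the exponent in fixed dimension. Third, our convex example requires $\gamma\le\alpha/32$, and we do not know the exact set of parameters for which the method terminates on all convex problems.

\end{document}
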